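\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{The}{Theorem}
\newtheorem{Lem}[The]{Lemma}
\newtheorem{Cor}[The]{Corollary}
\theoremstyle{definition}
\newtheorem{Exam}[The]{Example}
\newtheorem{Cox}[The]{Counterexample}
\numberwithin{equation}{section} \numberwithin{The}{section}
\newcommand{\st}{\le_{\textup{st}}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Which failures decide between relevation and replacement by a new unit?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A failed unit can be replaced by a new one or, under a relevation policy, by a used one of the same age. The failure times of the two policies are known to be stochastically ordered for NBU and for NWU units. We drop the ageing assumption and ask which failures have to be compared in order to know that all of them are ordered. For identically distributed units with a continuous, unbounded lifetime, the answer depends on the direction. If the second failure is stochastically later under relevation, then so is every failure. In the opposite direction no comparison can be omitted: for each $m\ge2$ there is a lifetime for which replacement gives a stochastically later $n$th failure if, and only if, $n\ne m$. As an application, for a common bathtub hazard rate we find exactly the times at which the two numbers of failures are stochastically ordered.
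\end{abstract}

\section{Introduction}

Let $X_1,X_2,\ldots$ be the independent lifetimes of a sequence of units, each of which takes over when the preceding one fails. If the units enter service new, the $n$th failure occurs at $T'_n=X_1+\cdots+X_n$. If each enters with the age of the unit that has just failed, the second failure occurs at the relevation $X_1\#X_2$ of Krakowski (1973), and we denote the $n$th failure time by $T_n$. Let $N'(t)$ and $N(t)$ be the corresponding numbers of failures in $[0,t]$. When the units have a common continuous survival function $\overline F$, $N'$ is a renewal process and $N$ is the minimal repair process.

Belzunce, Mart\'inez-Riquelme, Mercader and Ruiz (2026) ask which policy produces fewer failures. They prove that $(T_1,\ldots,T_n)$ is smaller [larger] than $(T'_1,\ldots,T'_n)$ in the multivariate stochastic order when the units are new better [worse] than used, abbreviated NBU [NWU]. They also note that, for identical units, the order between the second failures is determined by the sign of
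\begin{equation}\label{int}
\int_0^t\left(\overline F(t-x)-\frac{\overline F(t)}{\overline F(x)}\right)dF(x),
\end{equation}
and they give a unit with a bathtub hazard rate for which this sign changes.

The ageing assumptions prescribe the sign of the integrand in \eqref{int}, whereas the second failure needs only the sign of the integral. This suggests the question studied here. \emph{If a policy is the better one at the second failure, is it the better one at every failure? More generally, which failures have to be compared?} The obvious induction gives no answer, because it needs the sign of \eqref{int} with $dF$ replaced by the law of $T_{n-1}$.

For identical units with a continuous, unbounded lifetime we answer the question completely, and the two directions behave differently.
\begin{itemize}
\item If $T'_2\st T_2$, then $T'_n\st T_n$ for all $n$. Hence $N(t)\st N'(t)$ for all $t$ if, and only if, \eqref{int} is never positive. The same condition is necessary and sufficient for the number of failures in the model of Brown and Proschan (1983) to increase stochastically, at all times, with the probability of replacement (Theorem \ref{iid}).
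\item The inequalities $T_n\st T'_n$, $n\ge2$, are logically independent, in the sense that any one of them can fail while all the others hold (Theorem \ref{indep}).
\end{itemize}
The first result also holds on bounded time intervals. This allows us to treat bathtub hazard rates, for which we characterize the times $t$ with $N(t)\st N'(t)$ and those with $N'(t)\st N(t)$ (Theorem \ref{bath}).

The earlier comparisons that we know start from an ageing property. For identical NBU or NWU units, the order between $N(t)$ and $N'(t)$ is the Poisson bound on the number of renewals in Barlow and Proschan (1975, Chapter 6). Comparisons of whole processes are given by Block, Langberg and Savits (1990) and Shaked and Szekli (1995), and imperfect repairs are compared by Kijima (1989) and Last and Szekli (1998). Belzunce, Ortega and Ruiz (2005) and Zhang and Li (2010) work with weaker ageing notions and correspondingly weaker orders. Here the usual stochastic order is kept, and the exact condition covers units that are not even new worse than used in expectation (Example \ref{peak}). Equality of relevation and convolution is studied by Grosswald, Kotz and Johnson (1980), Westcott (1981) and Lau and Prakasa Rao (1990). Westcott also passes from two failures to $n$, but he assumes the equality for every law of the first unit. We have not found the present question in the literature.

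Section \ref{Sec2} contains a representation of the policies and some elementary bounds. The main results are proved in Section \ref{Sec3}. Section \ref{Sec4} applies them to minimal repair, bathtub hazard rates and generalized Yule birth processes, and Section \ref{Sec5} concludes. The words increasing, decreasing and stochastically later are used in the weak sense, and $x_+=\max(x,0)$.

\section{Preliminaries on the policies and their comparison}\label{Sec2}

Throughout, $F$ is a continuous distribution function with $F(0)=0$ and $\overline F(t)>0$ for all $t$. Let $H=-\log\overline F$ and $g(u)=\inf\{x\ge0:H(x)\ge u\}$. Then $H(g(u))=u$, and $g(u)\le x$ if, and only if, $u\le H(x)$, for $u,x\ge0$.

We suppose that $X_i$ has survival function
\begin{equation}\label{ph}
\overline F^{\,\lambda_i},\qquad \lambda_i=\alpha+(i-1)\beta,\qquad \alpha>0,\ \beta\ge0.
\end{equation}
Our main concern is the case $\alpha=1$, $\beta=0$, which we call the case of \emph{identical units}. It is useful to consider also a mixed policy. At each failure, independently of everything else, the next unit is new with probability $p$, and otherwise it has the age of the failed unit. We denote its failure times by $T^p_n$ and its counting process by $N^p$, so that $T^0_n=T_n$ and $T^1_n=T'_n$. For identical units this is the Brown--Proschan model.

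Let $E_1,E_2,\ldots$ be independent standard exponential variables, and let $\Gamma_n=\sum_{i\le n}E_i/\lambda_i$. If unit $i$ enters service at age $g(u)$, its age at failure is distributed as $g(u+E_i/\lambda_i)$. We may therefore take
\[
X_i=g(E_i/\lambda_i),\qquad T_n=g(\Gamma_n),\qquad T'_n=\sum_{i=1}^n g(E_i/\lambda_i).
\]
More generally, if a finite set $C$ divides $(0,\gamma)$ into intervals of lengths $u_1,\ldots,u_l$, put $G(\gamma,C)=g(u_1)+\cdots+g(u_l)$. Then
\begin{equation}\label{rep}
T^p_n=G\bigl(\Gamma_n,\{\Gamma_i:i\in I\}\bigr),
\end{equation}
where $I$ is independent of the $E_i$ and contains each of $1,\ldots,n-1$ independently with probability $p$.

For non negative random variables, we write $X\st Y$ \emph{on} $[0,\tau]$ if $P(X\le t)\ge P(Y\le t)$ for all $t\le\tau$. The usual stochastic order $X\st Y$ means that this holds for every $\tau$ (see Shaked and Shanthikumar, 2007). Since $\{N^p(t)\ge n\}=\{T^p_n\le t\}$, comparing all the failure times on $[0,\tau]$ is the same as comparing, in the reverse direction, the numbers of failures at every $t\le\tau$.

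In the rest of this section the units are identical. Put
\[
D_t(x)=H(t)-H(x)-H(t-x),\qquad \Delta(t)=\int_0^t\bigl(e^{D_t(x)}-1\bigr)\,dH(x).
\]
The unit is NBU [NWU] if $D_t(x)\ge[\le]\,0$ whenever $0\le x\le t$. The integral \eqref{int} equals
\begin{equation}\label{delta}
P(T'_2>t)-P(T_2>t)=\overline F(t)\Delta(t).
\end{equation}
The variable $N(t)$ is Poisson with mean $H(t)$, and so
\begin{equation}\label{poi}
e^{-H(t)}\frac{H(t)^n}{n!}\le P(T_n\le t)\le\frac{H(t)^n}{n!}.
\end{equation}
We will also need a version, for a single time, of the classical argument for NBU and NWU units.

\begin{Lem}\label{chord}
Let the units be identical and $t>0$. If $H(x)\le[\ge]\,xH(t)/t$ for all $x\in[0,t]$, then $P(T'_n\le t)\le[\ge]\,P(T_n\le t)$ for all $n\ge1$.
\end{Lem}

\begin{proof}
We have $\Gamma_n=\sum_{i\le n}H(X_i)$ and $\{T_n\le t\}=\{\Gamma_n\le H(t)\}$. In the first case, $T'_n\le t$ gives $\Gamma_n\le T'_nH(t)/t\le H(t)$. In the second case we may assume $H(t)>0$. Then $\Gamma_n\le H(t)$ gives $X_i\le t$ for all $i\le n$, and hence $T'_n\le t\Gamma_n/H(t)\le t$.
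\end{proof}

\section{Comparison of the policies without ageing assumptions}\label{Sec3}

We begin with the direction in which relevation is the better policy. Without the NWU property, turning a prescribed relevation into a replacement may delay the later failures. The idea of the next proof is to choose that relevation uniformly at random. The only effect of the other failures is then an increasing weight, which acts in our favour.

\begin{The}\label{main}
Assume \eqref{ph}, and let $n\ge2$ and $\tau>0$. If
\[
X_{n-1}+X_n\st X_{n-1}\#X_n\quad\text{on }[0,\tau],
\]
then $T^q_k\st T^p_k$ on $[0,\tau]$, for all $k\le n$ and all $0\le p\le q\le1$.
\end{The}

\begin{proof}
\emph{Step 1.} This step is the argument of the Neyman--Pearson lemma. For $0\le s\le\tau$ and $u,v>0$, let
\[
\chi_s(u,v)=\mathbf 1\{g(u)+g(v)\le s\}-\mathbf 1\{g(u+v)\le s\}.
\]
The second indicator is that of $\{u+v\le H(s)\}$. Thus $\chi_s\le0$ on this set and $\chi_s\ge0$ outside it. For every increasing $w\ge0$ we get $\chi_s(u,v)\,[w(u+v)-w(H(s))]\ge0$, and therefore
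\begin{equation}\label{np}
\begin{split}
\iint&\chi_s(u,v)\,w(u+v)\,e^{-\lambda_{n-1}u-\lambda_nv}\,du\,dv\\
&\ge w(H(s))\iint\chi_s(u,v)\,e^{-\lambda_{n-1}u-\lambda_nv}\,du\,dv\ \ge\ 0,
\end{split}
\end{equation}
where the last inequality is the hypothesis. For $i\le n-1$,
\[
e^{-\lambda_iu-\lambda_{i+1}v}=e^{(n-1-i)\beta(u+v)}\,e^{-\lambda_{n-1}u-\lambda_nv},
\]
and the first factor can be absorbed in $w$. Consequently, if $(U,V)$ has a density proportional to $w(u+v)e^{-\lambda_iu-\lambda_{i+1}v}$, with $w$ increasing and $i\le n-1$, then
\begin{equation}\label{pair}
g(U)+g(V)\st g(U+V)\quad\text{on }[0,\tau].
\end{equation}

\emph{Step 2.} The case $k=1$ is trivial, so fix $2\le k\le n$. On $0<\gamma_1<\cdots<\gamma_k$, the density of $(\Gamma_1,\ldots,\Gamma_k)$ is proportional to
\[
\exp\Bigl(-\alpha\gamma_k-\beta\sum_{i<k}(\gamma_k-\gamma_i)\Bigr).
\]
This expression is symmetric in $\gamma_1,\ldots,\gamma_{k-1}$, which is the order statistic property of Poisson and linear birth processes (see Neuts and Resnick, 1971). Let $W_1,\ldots,W_{k-1}$ be the points $\Gamma_1,\ldots,\Gamma_{k-1}$ listed in an independent, uniformly random order, and put
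\[
Z_j=G\bigl(\Gamma_k,\{W_1,\ldots,W_j\}\bigr),\qquad 0\le j\le k-1.
\]
We claim that
\begin{equation}\label{Z}
Z_j\st Z_{j-1}\quad\text{on }[0,\tau],\qquad 1\le j\le k-1.
\end{equation}

Let $\omega(\gamma)=\int_0^\gamma e^{-\beta x}dx$. Integrating out $W_{j+1},\ldots,W_{k-1}$, we see that the density of $(\Gamma_k,W_1,\ldots,W_j)$ is proportional to
\[
\omega(\gamma)^{k-1-j}\exp\Bigl(-\alpha\gamma-\beta\sum_{i\le j}(\gamma-x_i)\Bigr),\qquad x_1,\ldots,x_j\in(0,\gamma).
\]
Let $U_1,\ldots,U_{j+1}$ be the lengths, from left to right, of the intervals into which $W_1,\ldots,W_j$ divide $(0,\Gamma_k)$. Their joint density is proportional to
\begin{equation}\label{dens}
\omega(u_1+\cdots+u_{j+1})^{k-1-j}\exp\Bigl(-\sum_{l=1}^{j+1}\lambda_lu_l\Bigr).
\end{equation}
By symmetry, the rank $R$ of $W_j$ among $W_1,\ldots,W_j$ is independent of these lengths.

Condition on $R=i$ and on the $U_l$ with $l\ne i,i+1$. Note that $i\le j\le n-1$. Then
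\[
Z_j=z+g(U_i)+g(U_{i+1}),\qquad Z_{j-1}=z+g(U_i+U_{i+1}),
\]
with the same constant $z\ge0$. Since $\omega$ is increasing, \eqref{dens} shows that the conditional density of $(U_i,U_{i+1})$ has the form required for \eqref{pair}. For $t\le\tau$ we apply \eqref{pair} at the point $t-z\le\tau$ and remove the conditioning. This proves \eqref{Z}.

\emph{Step 3.} Given its size, the set $I$ in \eqref{rep} is uniformly distributed. Hence $T^p_k$ has the law of $Z_J$, where $J$ is binomial with parameters $k-1$ and $p$ and is independent of the $Z_j$. For $t\le\tau$, $P(Z_j\le t)$ increases with $j$ by \eqref{Z}, and $J$ increases stochastically with $p$. The result follows.
\end{proof}

For identical units the hypothesis does not depend on $n$, and we obtain a characterization.

\begin{The}\label{iid}
For identical units and $\tau>0$, the following are equivalent:
\begin{itemize}
\item[a)] $\Delta(t)\le0$ for all $t\le\tau$, that is, $T'_2\st T_2$ on $[0,\tau]$;
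\item[b)] $N(t)\st N'(t)$ for all $t\le\tau$, that is, $T'_n\st T_n$ on $[0,\tau]$ for all $n$;
\item[c)] $N^p(t)\st N^q(t)$ for all $t\le\tau$ and all $0\le p\le q\le1$.
\end{itemize}
When they hold, for $n\ge2$ and $t\le\tau$,
\begin{equation}\label{quant}
P(T'_n\le t)-P(T_n\le t)\ge\frac{H(t)^{n-2}}{(n-1)!}\bigl[P(T'_2\le t)-P(T_2\le t)\bigr].
\end{equation}
\end{The}

\begin{proof}
Clearly c) implies b), and b) implies a). Theorem \ref{main} shows that a) implies c). For \eqref{quant}, take $k=n$ in its proof. Then $Z_0=T_n$ and $Z_{n-1}=T'_n$, so by \eqref{Z} the left side is at least $P(Z_1\le t)-P(Z_0\le t)$. For $j=1$ the normalized density \eqref{dens} is $(u+v)^{n-2}e^{-u-v}/(n-1)!$. It remains to apply \eqref{np} with $s=t$ and $w(x)=x^{n-2}/(n-1)!$.
\end{proof}

The second failure cannot be replaced in this theorem by later ones, even by all of them together.

\begin{Cox}\label{cox}
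We construct identical units for which $T'_n\st T_n$ holds if, and only if, $n\ne2$. Let $0<\eps\le1/10$ and $H=\eps h$, where $h$ interpolates linearly the points
\[
(0,0),\quad(\eps,1),\quad(1,1),\quad(2,\tfrac72),\quad(\tfrac72,\tfrac72),
\]
and $h(x)=x$ for $x\ge7/2$. On $[0,7/2]$ the density $f$ satisfies $\eps e^{-4\eps}h'\le f\le\eps h'$. Two lifetimes with sum at most $2$ cannot both exceed $1$. So, for small $\eps$,
\[
P(T'_2\le2)\le\eps^2\bigl[(\tfrac72)^2-(\tfrac52)^2\bigr]=6\eps^2<\tfrac{49}8\eps^2e^{-4\eps}\le P(T_2\le2),
\]
and the order fails for $n=2$.

Let $n\ge3$. The function $h$ is concave on $[0,1]$ and $h(x)\ge x$ everywhere, so Lemma \ref{chord} gives $P(T'_n\le t)\ge P(T_n\le t)$ for $t\le1$ and for $t\ge7/2$. For $1\le t\le7/2$ it suffices, by \eqref{poi}, to show that $P(T'_n\le t)\ge H(t)^n/n!$.

If $n\ge10$, then $nh(1/n)=\min(n,1/\eps)\ge10$. Since $7e/2<10$, we can take $\eps$ so small that $10e^{-4\eps}\ge7e/2$, and then
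\[
P(T'_n\le t)\ge F(1/n)^n\ge\Bigl(\frac{7e\eps}{2n}\Bigr)^n\ge\frac{H(t)^n}{n!}.
\]

If $3\le n\le9$, put $a=h(t)-1\in[0,5/2]$. The event $T'_n\le t$ occurs if all the lifetimes are at most $\eps$, or if one lies in $(\eps,t-n\eps]$ and the others are at most $\eps$. Hence
\[
P(T'_n\le t)\ge\eps^ne^{-4n\eps}\bigl(1+na-\tfrac52n^2\eps\bigr).
\]
The function $1+na-(1+a)^n/n!$ is concave in $a$ and positive at $a=0$. It is also positive at $a=5/2$, because $(7/2)^n/n!\le(7/2)^3/6<17/2$. It thus has a positive minimum on $[0,5/2]$, and the required inequality holds for these seven values of $n$ when $\eps$ is small.
\end{Cox}

We turn to the direction in which replacement is the better policy. Results for NBU and NWU units usually come in pairs, but the first inequality in \eqref{np} cannot be reversed. In fact, the dual of Theorem \ref{iid} is false, whichever failures are added to its hypothesis short of all of them.

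\begin{The}\label{indep}
For every $m\ge2$ there is an absolutely continuous $F$ such that, for identical units, $T_n\st T'_n$ holds if, and only if, $n\ne m$.
\end{The}

Up to a large time, the hazard of this distribution will be small and concentrated near the integers. Its weights are provided by the following lemma. Given positive numbers $a_1,a_2,\ldots$, write
\[
A_k=a_1+\cdots+a_k,\qquad c_n(k)=\sum_{\substack{i_1,\ldots,i_n\ge1\\ i_1+\cdots+i_n\le k}}a_{i_1}\cdots a_{i_n}.
\]

\begin{Lem}\label{disc}
For every $m\ge2$ there are an integer $L\ge m$ and positive numbers $a_1,\ldots,a_L$ such that $c_m(L)>A_L^m/m!$, whereas
\begin{equation}\label{goal}
c_n(k)<A_k^n/n!\qquad\text{for }2\le n\le k\le L,\ n\ne m.
\end{equation}
\end{Lem}

\begin{proof}
\emph{Step 1: choice of the weights.} For $n\ge2$ and $s>0$, let
\[
\psi_n(s)=\frac{1-(1-s)_+^{n-1}}{(n-1)s}=\frac1s\int_0^{\min(s,1)}(1-x)^{n-2}dx.
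\]
This is the average over $(0,s)$ of a decreasing function, so it decreases in $s$. Put $d=5m^2$ and
\[
\phi_n=\psi_n(1/d)=\int_0^1(1-x/d)^{n-2}dx,\qquad \rho_n=\frac{24n\,\phi_n}{10n+1}.
\]
We show that $\rho_n$ increases strictly up to $n=m$ and decreases strictly afterwards. Let $\mu_n$ be the mean of the density $(1-x/d)^{n-2}/\phi_n$ on $[0,1]$, and let $Q_n=(n+1)(10n+1)$. Then
\[
\frac{\rho_{n+1}}{\rho_n}=\frac{1-\mu_n/d}{1-1/Q_n}.
\]
The density is decreasing and bounded by $1/\phi_n$, so $\phi_n/2\le\mu_n\le1/2$. If $n<m$, then $Q_n<10m^2$, and hence $\mu_nQ_n<d$. If $n\ge m$, then $Q_n>2(d+n-1)$. Also $\phi_n\ge d/(d+n-1)$, because $(1-1/d)^{n-1}\le d/(d+n-1)$. Hence $\mu_nQ_n>d$ in this case. This proves the monotonicity, and we can fix $b>0$ with
\begin{equation}\label{b}
b\rho_m>1,\qquad b\rho_n<1\quad\text{for all }n\ne m.
\end{equation}
Note that $b>1/4$, since $\rho_m<4$.

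For a large integer $K>b$, put $\eta=b/K$, $L=dK$ and
\[
a_1=\tfrac32+\eta,\qquad a_{K+1}=1-\eta,\qquad a_k=1\ \text{ for the other }k\ge1.
\]
Then $A_k\ge k+1/2$ for all $k\ge1$, with equality for $k>K$. Moreover, $c_n(k)$ is the coefficient of $z^k$ in
\begin{equation}\label{gf}
\frac1{1-z}\Bigl(\frac z{1-z}+\frac z2+\eta\,(z-z^{K+1})\Bigr)^n.
\end{equation}

\emph{Step 2: a uniform bound.} For an integer $k$, let $B_n(k;\theta)$ be the coefficient of $z^k$ in $(1-z)^{-1}(z/(1-z)+\theta z)^n$. It is zero for $k<n$. For $k\ge n\ge1$ and $\theta\ge0$,
\begin{equation}\label{B}
B_n(k;\theta)=\sum_{j=0}^n\binom nj\theta^j\binom{k-j}{n-j}\le\binom kn\Bigl(1+\frac{\theta n}k\Bigr)^n,
\end{equation}
because $\binom{k-j}{n-j}\le\binom kn(n/k)^j$. We have $c_n(k)\le B_n(k;\frac12+\eta)$, and the inequality of arithmetic and geometric means gives $n!\binom kn\le(k-\frac{n-1}2)^n$. Therefore
\begin{align*}
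\bigl(n!\,c_n(k)\bigr)^{1/n}&\le\Bigl(k-\frac{n-1}2\Bigr)\Bigl(1+\frac n{2k}+\frac{\eta n}k\Bigr)\\
&\le k+\frac12-\frac{n(n-1)}{4k}+\eta n.
\end{align*}
So \eqref{goal} holds whenever $n-1>4\eta k$. The remaining pairs $(n,k)$, and the pair $(m,L)$, lie in the range
\begin{equation}\label{range}
2\le n\le\max(m,1+4bd),\qquad K/(4b)\le k\le dK.
\end{equation}

\emph{Step 3: the range \eqref{range}.} Here $n$ is bounded and $k$ is of order $K$. All the error terms below are uniform in this range as $K\to\infty$. Write $B_n(k)=B_n(k;\frac12)$ and $y=k+\frac12$. Multiplied by $n!$, the terms $j=0,1,2$ of the sum in \eqref{B} are, up to $O(K^{n-3})$,
\begin{gather*}
y^n-\frac{n^2}2y^{n-1}+n(n-1)\Bigl(\frac{n^2}8-\frac{n+1}{24}\Bigr)y^{n-2},\\
\frac{n^2}2y^{n-1}-n(n-1)\frac{n(n+1)}4y^{n-2},\qquad n(n-1)\frac{n(n-1)}8y^{n-2},
\end{gather*}
respectively. The other terms are $O(K^{n-3})$. Adding them all, we get
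\[
B_n(k)=\frac{y^n}{n!}-\frac{10n+1}{24}\,\frac{k^{n-2}}{(n-2)!}+O(K^{n-3}).
\]

Now expand \eqref{gf} in powers of $\eta$. The constant term contributes $B_n(k)$ to $c_n(k)$. The term in $\eta^j$, $j\ge2$, contributes $O(\eta^jK^{n-j})=O(K^{n-4})$. Since $B_{n-1}(i)=i_+^{n-1}/(n-1)!+O(K^{n-2})$ for all integers $i\le L$, the linear term contributes
\[
n\eta\bigl[B_{n-1}(k-1)-B_{n-1}(k-K-1)\bigr]=nb\,\psi_n(K/k)\frac{k^{n-2}}{(n-2)!}+O(K^{n-3}).
\]
Altogether,
\[
\frac{(n-2)!}{k^{n-2}}\Bigl(c_n(k)-\frac{y^n}{n!}\Bigr)=nb\,\psi_n(K/k)-\frac{10n+1}{24}+O(1/K).
\]
As $K/k\ge1/d$, the main term on the right is at most $\frac{10n+1}{24}(b\rho_n-1)$, with equality for $k=L$. Take $K$ large. By \eqref{b}, the right side is then negative throughout \eqref{range} for $n\ne m$, and positive for $(n,k)=(m,L)$. Since $A_k\ge y$, with equality for $k=L$, the lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{indep}]
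Take $L$ and $a_1,\ldots,a_L$ from Lemma \ref{disc}. Let $\delta=1/(4L)$, $\eps>0$ and $\kappa=\eps A_L$. Consider the hazard rate
\[
r(x)=\begin{cases}
\eps a_k/\delta&\text{if }x\in I_k=[k+\delta,k+2\delta],\quad k=1,\ldots,L,\\
2L\kappa&\text{if }x>L+\frac12,\\
0&\text{otherwise.}
\end{cases}
\]
The lifetimes exceed $1$, and $e^{-\kappa}\eps a_k\le P(X_1\in I_k)\le\eps a_k$.

We have $H(x)\le\kappa x$ on $[0,L+1]$, with equality at $L+1$, and $H(x)/x$ is increasing on $[L+1,\infty)$. By Lemma \ref{chord}, $P(T'_n\le t)\le P(T_n\le t)$ for all $n$ and all $t\ge L+1$.

Let $t<L+1$, $n\ge2$, $n\ne m$, and put $k=\lfloor t-2\delta\rfloor\le L$. If $T'_n\le t$, each $X_j$ with $j\le n$ is smaller than $L$, and so lies almost surely in some $I_{i_j}$. Then $i_1+\cdots+i_n+2\delta\le t$, that is, $i_1+\cdots+i_n\le k$. Thus $P(T'_n\le t)=0$ if $k<n$. If $k\ge n$, we use \eqref{poi} at the time $k+2\delta\le t$ and obtain
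\[
P(T'_n\le t)\le\eps^nc_n(k),\qquad P(T_n\le t)\ge e^{-\kappa}\eps^nA_k^n/n!.
\]
There are finitely many inequalities in \eqref{goal}, and they are strict. So, for all sufficiently small $\eps$, we have $T_n\st T'_n$ for every $n\ne m$, the case $n=1$ being trivial.

Finally, let $t=L+\frac12$. If $X_j\in I_{i_j}$ for $j\le m$ and $i_1+\cdots+i_m\le L$, then $T'_m\le L+2m\delta\le t$. For small $\eps$, it follows that
\[
P(T'_m\le t)\ge e^{-m\kappa}\eps^mc_m(L)>\eps^mA_L^m/m!\ge P(T_m\le t).
\]
Hence $T_m\st T'_m$ fails.
\end{proof}

Theorem \ref{iid}, Counterexample \ref{cox} and Theorem \ref{indep} together answer the question of the introduction.

\begin{Cor}
Consider identical units and a set $S\subseteq\{2,3,\ldots\}$.
\begin{itemize}
\item[a)] The inequalities $T'_n\st T_n$, $n\in S$, imply for every $F$ that $N(t)\st N'(t)$ for all $t$ if, and only if, $2\in S$.
\item[b)] The inequalities $T_n\st T'_n$, $n\in S$, imply for every $F$ that $N'(t)\st N(t)$ for all $t$ if, and only if, $S=\{2,3,\ldots\}$.
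\end{itemize}
\end{Cor}

\section{Applications}\label{Sec4}

\subsection{Minimal repair beyond the NWU class}

Let the units be identical. By Theorem \ref{iid}, the bound
\[
P(N'(t)<n)\le\overline F(t)\sum_{j<n}\frac{H(t)^j}{j!},\qquad n\ge1,\ t\ge0,
\]
which is classical for NWU units, holds exactly when $\Delta\le0$ on $[0,\infty)$. In that case, summing \eqref{quant} over $n$ and using \eqref{delta}, we obtain for the renewal function
\[
E[N'(t)]\ge H(t)+\frac{F(t)}{H(t)}\,|\Delta(t)|,\qquad\text{whenever }H(t)>0.
\]
This sharpens the bound $E[N'(t)]\ge H(t)$ for NWU units. The next example shows that the condition $\Delta\le0$ allows hazard rates with arbitrarily many and arbitrarily high peaks.

\begin{Exam}\label{peak}
Let $H(x)=3x+\min(x,1)+\zeta(x)$, where $\zeta$ is any continuous increasing function that vanishes on $[0,2]$ and is bounded by $1/3$. Since $H$ is concave on $[0,2]$, we have $\Delta(t)\le0$ for $t\le2$. For $t\ge2$ we have $D_t(x)\le\frac13-\min(x,t-x,1)$, and so
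\[
\Delta(t)\le7\int_0^1(e^{1/3-x}-1)\,dx+3(t-2)(e^{-2/3}-1)+\tfrac13(e^{1/3}-1).
\]
The first term is below $-0.8$, the second is not positive and the third is below $0.14$. Hence $\Delta\le0$, and $N^p(t)$ increases stochastically with $p$ for every $t$.

Suppose now that $\zeta(2.005)=1/3$. The mean residual life at age $2$ is at most $0.005+e^{-1/3}/3<0.244$, while the mean life is at least $(1-e^{-4})/4>0.245$. This unit is not new worse than used in expectation, and in particular it is not NWU.
\end{Exam}

For this unit the multivariate order $(T'_1,T'_2)\st(T_1,T_2)$ fails. Indeed, it would give a coupling with $T'_1\le T_1$ and $T'_2\le T_2$ almost surely. The first components have the same law, so they would coincide. Conditioning on their value, we would get $x+X_2\st[X_2|X_2>x]$ for $F$-almost all $x$. As $F$ is continuous and strictly increasing, this is the NWU property. Thus Theorem \ref{iid} cannot be obtained from a monotone coupling of the two processes.

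\subsection{Bathtub hazard rates}

We say that an absolutely continuous $F$ has a bathtub hazard rate $r$ if, for some $x_0>0$, $r$ is decreasing on $(0,x_0]$ and increasing on $[x_0,\infty)$. The limit $r(0+)$ may be infinite. For such units, each of the two comparisons at a given time reduces to a single inequality.

\begin{The}\label{bath}
Let the units be identical, with a bathtub hazard rate $r$. There is $\tau_*\in[0,\infty]$ such that $\{t:\Delta(t)>0\}=(\tau_*,\infty)$. Moreover, for each $t>0$:
\begin{itemize}
\item[a)] $N(t)\st N'(t)$ if, and only if, $\Delta(t)\le0$, that is, $t\le\tau_*$;
\item[b)] $N'(t)\st N(t)$ if, and only if, $H(t)\ge t\,r(0+)$.
\end{itemize}
\end{The}

\begin{proof}
By \eqref{delta}, $\Delta(t)=e^{H(t)}P(T'_2>t)-1-H(t)$, so $\Delta$ is locally absolutely continuous. Write $a=r(x)$, $b=r(t-x)$ and $c=r(t)$. Differentiating, and then using $D_t(x)=D_t(t-x)$, we get for almost every $t$
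\begin{equation}\label{der}
\Delta'(t)=\int_0^ta(c-b)e^{D_t(x)}dx=\int_0^{t/2}\bigl[a(c-b)+b(c-a)\bigr]e^{D_t(x)}dx.
\end{equation}

Take such a $t$ with $\Delta(t)>0$. Then $D_t(x_1)>0$ for some $x_1\in(0,t/2]$. Since $D_t(0)=0$ and $D_t'=b-a$ almost everywhere, there is $x_2\in(0,x_1)$ with $r(x_2)<r(t-x_2)$. The bathtub shape gives $r\le\max(r(x_2),c)$ on $[x_2,t]$. At the point $t-x_2$ this shows that $r(x_2)<c$. Therefore $c>0$ and $r\le c$ on $[x_2,t]$.

On $(x_1,t/2)$ we thus have $a,b\le c$, and the last integrand in \eqref{der} is non negative. On $(0,x_1)$ we have $b\le c$, and so
\[
a(c-b)+b(c-a)=c(b-a)+2a(c-b)\ge c(b-a).
\]
It follows that $\Delta'(t)\ge c\,(e^{D_t(x_1)}-1)>0$. Hence $\Delta$ increases on each component of the open set $\{\Delta>0\}$, and no component can have a finite right endpoint. This proves the existence of $\tau_*$.

a) If $t\le\tau_*$, Theorem \ref{iid} applies on $[0,t]$. If $t>\tau_*$, then \eqref{delta} gives $P(N'(t)\ge2)<P(N(t)\ge2)$.

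b) Let $\lambda=H(t)/t$. If $\lambda\ge r(0+)$, the function $H(x)-\lambda x$ first decreases and then possibly increases. It vanishes at $0$ and at $t$, so it is not positive on $[0,t]$, and Lemma \ref{chord} gives $N'(t)\st N(t)$.

If $\lambda<r(0+)$, choose $\lambda'>\lambda$ and $\delta\in(0,t)$ such that the density of $F$ is at least $\lambda'$ on $(0,\delta)$. The part of the simplex $\{x_i>0,\ x_1+\cdots+x_n\le t\}$ on which a given coordinate is at least $\delta$ has volume $(t-\delta)^n/n!$. So, for large $n$,
\[
P(T'_n\le t)\ge\frac{(\lambda't)^n}{n!}\bigl[1-n(1-\delta/t)^n\bigr]>\frac{(\lambda t)^n}{n!}\ge P(T_n\le t),
\]
and $N'(t)\st N(t)$ fails.
\end{proof}

\begin{Exam}
Counterexample 3.1 of Belzunce et al.\ (2026) has $H(t)=t^{0.2}e^{1.1t}$. Here $r'(t)$ has the sign of $(0.2+1.1t)^2-0.2$, so $r$ is a bathtub hazard rate, and $r(0+)=\infty$. We have $\tau_*>0$ because $H$ is concave near $0$, and $\tau_*<\infty$ because
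\[
\Delta(t)\ge e^{H(t)-2H(2t/3)}\bigl[H(2t/3)-H(t/3)\bigr]-H(t)\to\infty.
\]
Thus the crossing of the survival functions of $T_2$ and $T'_2$ plotted in that paper is the only one, and it governs all the failures. Minimal repair gives stochastically fewer failures at every $t\le\tau_*$, while $N(t)$ and $N'(t)$ are not comparable at any $t>\tau_*$.

A local version of the NWU property would not reach $\tau_*$. Indeed, $\Delta(\tau_*)=0$ and $D_{\tau_*}(x)<0$ for small $x>0$, so $D_t$ takes positive values for $t=\tau_*$, and by continuity for slightly smaller $t$.
\end{Exam}

\subsection{Generalized Yule birth processes}

Let $X_i$ have hazard rate $(i+1)r$, as in Belzunce et al.\ (2026, Section 4.2). Then $N$ is a generalized Yule birth process, and \eqref{ph} holds with $\alpha=2$ and $\beta=1$. The difference $P(X_{n-1}+X_n>t)-P(X_{n-1}\#X_n>t)$ is $n\overline F(t)^{n+1}$ times
\[
\int_0^t\bigl(e^{(n+1)D_t(x)}-1\bigr)e^{H(x)}r(x)\,dx.
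\]
If this integral is not positive for any $t\le\tau$, Theorem \ref{main} gives $T'_k\st T^p_k\st T_k$ on $[0,\tau]$ for all $k\le n$ and all $p$. One integral condition, which every NWU distribution $F$ satisfies, therefore orders the first $n$ failures. This condition depends on $n$, and we claim only that it is sufficient.

\section{Conclusions}\label{Sec5}

For identical units with a continuous, unbounded lifetime, relevation gives stochastically fewer failures at all times exactly when it gives a stochastically later second failure. It is then also better than every Brown--Proschan mixture of the two policies. To reach the opposite conclusion for a general lifetime, no failure after the first can be left out of the comparison. The symmetry between the NBU and NWU cases is thus a feature of these sufficient conditions, and it disappears for the exact ones. For bathtub hazard rates, both comparisons are decided at each time by one explicit inequality. We have not considered sequences of units outside the family \eqref{ph}.

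\section*{References}
\begingroup\small
\setlength{\parindent}{0pt}\setlength{\parskip}{4pt}

Barlow, R.E. and Proschan, F. (1975). \emph{Statistical Theory of Reliability and Life Testing}. Holt, Rinehart and Winston.

Belzunce, F., Mart\'inez-Riquelme, C., Mercader, J.A. and Ruiz, J.M. (2026). Comparisons of policies based on relevation and replacement by a new one unit in reliability. arXiv:2601.17518.

Belzunce, F., Ortega, E.M. and Ruiz, J.M. (2005). A note on replacement policy comparisons from NBUC lifetime of the unit. \emph{Statist. Papers} 46.

Block, H.W., Langberg, N.A. and Savits, T.H. (1990). Comparisons for maintenance policies involving complete and minimal repair. In \emph{Topics in Statistical Dependence}, IMS Lecture Notes Monogr. Ser. 16.

Brown, M. and Proschan, F. (1983). Imperfect repair. \emph{J. Appl. Probab.} 20.

Grosswald, E., Kotz, S. and Johnson, N.L. (1980). Characterizations of the exponential distribution by relevation-type equations. \emph{J. Appl. Probab.} 17.

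Kijima, M. (1989). Some results for repairable systems with general repair. \emph{J. Appl. Probab.} 26.

Krakowski, M. (1973). The relevation transform and a generalization of the gamma distribution function. \emph{Rev. Fran\c{c}aise Automat. Informat. Rech. Op\'er.} 7.

Last, G. and Szekli, R. (1998). Stochastic comparison of repairable systems by coupling. \emph{J. Appl. Probab.} 35.

Lau, K.S. and Prakasa Rao, B.L.S. (1990). Characterization of the exponential distribution by the relevation transform. \emph{J. Appl. Probab.} 27.

Neuts, M.F. and Resnick, S.I. (1971). On the times of births in a linear birth process. \emph{J. Austral. Math. Soc.} 12.

Shaked, M. and Shanthikumar, J.G. (2007). \emph{Stochastic Orders}. Springer.

Shaked, M. and Szekli, R. (1995). Comparison of replacement policies via point processes. \emph{Adv. Appl. Probab.} 27.

Westcott, M. (1981). Letter to the editor: Characterizing the exponential distribution. \emph{J. Appl. Probab.} 18.

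Zhang, S. and Li, X. (2010). Some new results on the moment generating function order and related life distributions. \emph{J. Appl. Probab.} 47.

\endgroup
\end{document}
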